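\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{microtype}
\usepackage{hyperref}

\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bols}{\hat\beta_{\mathrm{OLS}}}
\newcommand{\bmle}{\hat\beta_{\mathrm{MLE}}}
\newcommand{\Spp}{S_{\phi\phi}}
\newcommand{\Sigpp}{\Sigma_{\phi\phi}}

\title{A Short Proof of the Frequentist Guarantees for Estimating Racial Disparity in Credit Approval under Unobserved Race}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Fair lending analysts often have to estimate approval rates by race from race probabilities alone. Fisher, Lesnik and Sch\"afer showed that calibration and exogeneity of these probabilities identify the rates, and that Ordinary Least Squares (OLS) and Maximum Likelihood Estimation (MLE) are then consistent and asymptotically normal~\cite{FLS25}. Their argument checks eighteen conditions of general econometric theorems. We give a direct proof under the same assumptions. The identity $1/a-1/b=(b-a)/(ab)$ turns the likelihood equation into the OLS error equation with weights, and the weights are at least one because probabilities are at most one. No Taylor expansion, uniform law of large numbers or theorem on extremum estimators is needed, and consistency holds almost surely. We also show that the finite-sample unbiasedness of OLS must be read conditionally on the sample having full rank.
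\end{abstract}

\section*{Introduction}

U.S. lenders may not discriminate by race, yet outside mortgage lending they generally may not record it. Reviews under the Equal Credit Opportunity Act therefore rely on proxies~\cite{CFPB14}. The usual one is the Bayesian Improved Surname Geocoding (BISG) of Elliott et al., which converts a surname and an address into race probabilities~\cite{Ell09}. Chen et al.\ showed that thresholding these probabilities, or using them as weights, gives biased estimates of disparity~\cite{Che19}.

\medskip\noindent
McCartan et al.\ treated surname as an instrument for race. They proved identification and the unbiasedness of a least squares estimator, and developed a Bayesian method on that basis~\cite[Theorems 3.1 and 3.2]{McC24}. Related linear estimators appear in Goodman's ecological regression~\cite{Goo53} and in Maiboroda's work on mixtures with varying concentrations~\cite{Mai96}. Kurbucz recently treated a binary latent group with covariates~\cite{Kur26}.

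\medskip\noindent
Fisher, Lesnik and Sch\"afer gave the frequentist theory that is our subject~\cite{FLS25}. It has three parts: the surrogate model is correctly specified and identified, OLS is unbiased, consistent and asymptotically normal, and the MLE is consistent and asymptotically normal. We take the three together as their main theorem. Most of the difficulty is in the last part. The MLE has no closed form, it may lie on the boundary of the parameter space, and the log-likelihood is unbounded near that boundary. For this part they check ten conditions and invoke two propositions of Hayashi~\cite{Hay00}.

\medskip\noindent
Other general routes exist. Fahrmeir and Kaufmann give conditions covering generalized linear models~\cite{FK85}. Hjort and Pollard use convexity, and theirs is the simplest earlier route we know~\cite[Theorems 2.1 and 4.1]{HP93}. It needs a second-order expansion with estimates for the remainder, a lemma that passes from pointwise to uniform convergence, and a lemma that compares the minimizers of nearby functions.

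\medskip\noindent
The algebra used here has two close precedents. Owen used the same identity for reciprocals to control the Lagrange multiplier in empirical likelihood, bounding the denominators through the largest observation~\cite{Owe90}. Bing, Bunea, Strimas-Mackey and Wegkamp combined it with the optimality conditions of a constrained MLE to obtain a quadratic inequality for mixture weights in topic models~\cite[Section 1.1]{Bin22}. Our inequality \eqref{eq:basic} is of their form. They bound its quadratic term by controlling ratios of empirical to true frequencies, and derive finite-sample $\ell_1$ rates.

\medskip\noindent
Our observation is that in the surrogate model the quadratic term needs no estimate at all. It dominates the OLS quadratic form for every sample and over the whole parameter space. This gives consistency at once, and the same identity then gives the limit law by the OLS calculation. The arguments for identification and OLS are the standard ones, stated briefly so that the proof is complete. The only limit theorems used are the strong law of large numbers and the central limit theorem for bounded i.i.d.\ vectors, and Slutsky's theorem.

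\section*{Notation}

There are $n$ applicants and $k$ races. Vector norms are Euclidean, and $A\succeq B$ means that $A-B$ is positive semidefinite.
\begin{align*}
Y_i&\in\{0,1\} &&\text{approval of applicant } i,\quad Y=(Y_1,\dots,Y_n)^\top\\
R_i,\ t_i& &&\text{unobserved race and its one-hot vector}\\
Z_i& &&\text{observed predictors of race}\\
\phi_i&=\phi(Z_i) &&\text{probability vector over races, the $i$th row of } \Phi\\
\beta_r&=\Prob(Y_i=1\mid R_i=r) &&\text{target parameter},\quad \beta\in\Theta=[0,1]^k\\
p_i&=\phi_i^\top\beta,\quad \varepsilon_i=Y_i-p_i &&\text{surrogate mean and error}\\
\Spp&=\tfrac1n\Phi^\top\Phi,\quad \Sigpp=\E[\phi_i\phi_i^\top] &&\text{sample and population second moments}
\end{align*}

\section*{Principled Estimators}

Both estimators fit the \emph{surrogate model} $Y_i\mid Z_i\sim\operatorname{Bernoulli}(\phi_i^\top\beta)$. We define them on the event $F_n$ that $\Phi$ has rank $k$. Their values off $F_n$ do not affect any claim below.

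\paragraph{P1. Ordinary Least Squares (OLS)}
\[
\bols=(\Phi^\top\Phi)^{-1}\Phi^\top Y .
\]

\paragraph{P2. Maximum Likelihood Estimator (MLE)}
\[
\bmle=\argmax_{\theta\in\Theta}L(\theta),\qquad
L(\theta)=\prod_{i=1}^n(\phi_i^\top\theta)^{Y_i}(1-\phi_i^\top\theta)^{1-Y_i}.
\]
In \cite{FLS25} the maximum is taken over the open cube, where it need not be attained (take all $Y_i=1$). We will see that the two definitions agree for all large $n$, almost surely.

\section*{Assumptions}

\begin{enumerate}[leftmargin=5em]
\item[(ACC)] Calibration: $\E[t_i\mid Z_i]=\phi_i$.
\item[(CI-YZ)] Exogeneity: $Y_i$ and $Z_i$ are independent given $R_i$.
\item[(ID)] Rank: $\Sigpp$ is nonsingular.
\item[(REG)] Sampling: the pairs $(Y_i,Z_i)$ are i.i.d.
\item[(INT)] Interior parameter: $\delta:=\min_r\min(\beta_r,1-\beta_r)>0$.
\end{enumerate}

\noindent
These are the assumptions of \cite{FLS25}, less some clauses that we do not use. Since $p_i$ is an average of the $\beta_r$, (INT) gives $\delta\le p_i\le1-\delta$.

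\section*{Proof of Correct Specification and Identification}

\paragraph{Claim 1.}
Under (ACC), (CI-YZ) and (ID), the surrogate model holds and $\beta=\Sigpp^{-1}\E[\phi_iY_i]$. In particular, the law of $(Y_i,\phi_i)$ determines $\beta$.

\paragraph{Proof.}
By (CI-YZ), $\E[Y_i\mid R_i,Z_i]=t_i^\top\beta$. Conditioning on $Z_i$ and using (ACC) gives $\E[Y_i\mid Z_i]=\phi_i^\top\beta$. Hence $\E[\phi_iY_i]=\Sigpp\beta$, and (ID) lets us invert. \hfill$\square$

\section*{Properties of the Two Estimators}

From here on we assume (ACC), (CI-YZ), (ID) and (REG). The word \emph{eventually} means ``almost surely, for all large $n$''. By the strong law $\Spp\to\Sigpp$ almost surely, so $F_n$ holds eventually.

Both limit laws come from one elementary fact. Let $\xi_i$ be bounded i.i.d.\ vectors with mean zero and covariance $V$, and let $A_n\to A$ almost surely, with $A$ positive definite. If eventually
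\begin{equation}\label{eq:linear}
A_n(\hat\beta-\beta)=\frac1n\sum_{i=1}^n\xi_i ,
\end{equation}
then $\hat\beta\to\beta$ almost surely and $\sqrt n(\hat\beta-\beta)\xrightarrow{d}N(0,A^{-1}VA^{-1})$. To see this, multiply by $A_n^{-1}$ and apply the strong law, the central limit theorem and Slutsky's theorem.

\subsection*{Ordinary Least Squares}

\paragraph{Claim 2.}
For every $n$, $\E[\bols\mid\Phi]=\beta$ on $F_n$. Moreover $\bols\to\beta$ almost surely, and
\[
\sqrt n(\bols-\beta)\xrightarrow{d}N\bigl(0,\Sigpp^{-1}\Sigma_{gg}\Sigpp^{-1}\bigr),
\qquad \Sigma_{gg}:=\E[\varepsilon_i^2\phi_i\phi_i^\top].
\]
Under (INT), $\Sigma_{gg}$ is nonsingular.

\paragraph{Proof.}
On $F_n$ the definition of $\bols$ reads
\[
\Spp(\bols-\beta)=\frac1n\sum_{i=1}^n\phi_i\varepsilon_i .
\]
Claim 1 and (REG) give $\E[\varepsilon_i\mid\Phi]=0$. This proves unbiasedness and shows that the display is an instance of \eqref{eq:linear}. Under (INT), $|\varepsilon_i|\ge\delta$, so $\Sigma_{gg}\succeq\delta^2\Sigpp$. \hfill$\square$

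\medskip\noindent
\emph{Note on unbiasedness:}
If $\Prob(F_n)=1$ and the mean exists, Claim 2 gives $\E[\bols]=\beta$. In \cite{FLS25}, $\Prob(F_n)=1$ is said to follow from (ID), but it does not. With finitely many surnames and tracts, all $n$ applicants share one value of $Z_i$ with positive probability. Appendix~\ref{app:bias} shows that no choice of values off $F_n$ restores unconditional unbiasedness in general.

\subsection*{Maximum Likelihood}

\paragraph{Claim 3.}
Assume also (INT). On $F_n$ the likelihood has a unique maximizer over $\Theta$, and eventually it lies in $(0,1)^k$. Moreover $\bmle\to\beta$ almost surely, and
\[
\sqrt n(\bmle-\beta)\xrightarrow{d}N\bigl(0,I(\beta)^{-1}\bigr),
\qquad I(\beta):=\E\bigl[-\nabla^2\ell_i(\beta)\bigr],
\]
where $\ell_i$ is the log-likelihood of applicant $i$. The matrix $I(\beta)$ is nonsingular.

\paragraph{Proof.}
Put
\[
q_i(\theta)=\phi_i^\top\theta+Y_i-1 .
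\]
For $\theta\in\Theta$ this is the probability of the observed outcome, taken with a plus sign if $Y_i=1$ and a minus sign if $Y_i=0$. So $|q_i|\le1$ on $\Theta$, and $|q_i(\beta)|\ge\delta$. Where $q_i\neq0$ we have
\[
\ell_i=\log|q_i|,\qquad s_i:=\nabla\ell_i=\phi_i/q_i,\qquad -\nabla^2\ell_i=s_is_i^\top\succeq\phi_i\phi_i^\top .
\]
The score $s_i(\beta)=\phi_i\varepsilon_i/\{p_i(1-p_i)\}$ is bounded, and it has mean zero by Claim 1. Its covariance is therefore $I(\beta)$, and $I(\beta)\succeq\Sigpp$ is nonsingular.

The continuous function $L$ attains its maximum on $\Theta$, and the maximum is positive because $L(\beta)>0$. On $F_n$ the maximizer $\hat\beta$ is unique, since $\log L$ has Hessian $\preceq-n\Spp$ on the convex set $\{\theta\in\Theta:L(\theta)>0\}$.\footnote{A unique maximizer of a jointly continuous function over a fixed compact set depends continuously on the data, so $\hat\beta$ is measurable.} We work on $F_n$ and write $h=\hat\beta-\beta$ and $\bar s=\frac1n\sum_is_i$.

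\medskip\noindent
\emph{Step 1 (an exact identity).}
We have $q_i(\hat\beta)-q_i(\beta)=\phi_i^\top h$. Applying $1/a-1/b=(b-a)/(ab)$ to each score gives
\begin{equation}\label{eq:identity}
\bar s(\beta)-\bar s(\hat\beta)=H_nh,
\qquad
H_n:=\frac1n\sum_{i=1}^n\frac{\phi_i\phi_i^\top}{q_i(\beta)\,q_i(\hat\beta)} .
\end{equation}
Each denominator is a product of two positive probabilities, because the signs cancel. Hence $H_n\succeq\Spp$.

\medskip\noindent
\emph{Step 2 (consistency).}
Moving from $\hat\beta$ toward $\beta$ stays in $\Theta$ and cannot increase the likelihood, so $h^\top\bar s(\hat\beta)\ge0$. By \eqref{eq:identity},
\begin{equation}\label{eq:basic}
h^\top\Spp h\;\le\;h^\top H_nh\;\le\;h^\top\bar s(\beta).
\end{equation}
Thus $\|h\|\le\|\bar s(\beta)\|/\lambda_{\min}(\Spp)$, which tends to zero almost surely by the strong law.

\medskip\noindent
\emph{Step 3 (normality).}
Eventually $\eta:=\|h\|/\delta<1$. Then $\hat\beta$ is interior, so $\bar s(\hat\beta)=0$ and \eqref{eq:identity} becomes
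\[
H_n(\hat\beta-\beta)=\frac1n\sum_{i=1}^ns_i(\beta).
\]
Also $|q_i(\hat\beta)/q_i(\beta)-1|=|\phi_i^\top h|/|q_i(\beta)|\le\eta$ for every $i$. So each entry of $H_n$ lies between $(1+\eta)^{-1}$ and $(1-\eta)^{-1}$ times the same entry of $\frac1n\sum_i\phi_i\phi_i^\top/q_i(\beta)^2$, whose summands are nonnegative. By the strong law and Step 2, $H_n\to I(\beta)$ almost surely. The last display is therefore \eqref{eq:linear} with $A=V=I(\beta)$. \hfill$\square$

\medskip\noindent
\emph{Note on the boundary:}
The dominance condition (MLE 5) of \cite{FLS25} asks for $\E|\ell_i(\theta)|<\infty$ on all of $\Theta$. It fails at $\theta=0$, where $\ell_i=-\infty$ whenever $Y_i=1$. The proof above needs no such condition. A small value of $|q_i(\hat\beta)|$ only increases a weight in $H_n$, which helps in Step 2.

\section*{Conclusion}

Identification in the surrogate model is one conditional expectation, and both estimators eventually satisfy the linear equation \eqref{eq:linear}. For OLS this is the definition. For the MLE it follows from the identity \eqref{eq:identity} and the fact that a probability is at most one. The identity replaces the expansion, the remainder estimates and the uniform convergence argument of the general theory. It also applies at every sample size. Appendix~\ref{app:kappa}, which is not needed for the proof, uses this to justify for the MLE the condition number diagnostic recommended in \cite{FLS25}.

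\appendix

\section{Proof that Unbiasedness Must Be Conditional}
\label{app:bias}

\paragraph{Claim.}
Fix $n$ and let $k=2$. No statistic computed from $(Y,\Phi)$ is unbiased for $\beta$ under every law that satisfies the five assumptions.

\paragraph{Proof.}
Take i.i.d.\ applicants with $Z_i=R_i$, $\Prob(R_i=1)=\pi\in(0,1)$ and $\beta\in(0,1)^2$. Then $\phi_i=t_i$ and all five assumptions hold. There are finitely many possible samples, so the mean of a real statistic is a polynomial $m(\pi,\beta_1,\beta_2)$. At $\pi=1$ race 2 never appears, so $m(1,\beta_1,\beta_2)$ does not depend on $\beta_2$. Unbiasedness for $\beta_2$ would give $m=\beta_2$ for all $\pi\in(0,1)$, and hence at $\pi=1$ by continuity. This is a contradiction. \hfill$\square$

\section{Derivation of a Condition Number Bound}
\label{app:kappa}

\paragraph{Claim.}
Let $\kappa$ be the ratio of the largest to the smallest singular value of $\Phi$. Under the five assumptions, for every $n$ and on $F_n$,
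\[
\E\bigl[\|\bmle-\beta\|^2\bigm|\Phi\bigr]\le\frac{k^2\kappa^2}{n\,\delta(1-\delta)} .
\]

\paragraph{Proof.}
Write $u=\bar s(\beta)$. Inequality \eqref{eq:basic} and Cauchy--Schwarz give $h^\top\Spp h\le u^\top\Spp^{-1}u$. Given $\Phi$, the scores are independent with mean zero, so
\[
\E[uu^\top\mid\Phi]=\frac1{n^2}\sum_{i=1}^n\frac{\phi_i\phi_i^\top}{p_i(1-p_i)}\preceq\frac{\Spp}{n\,\delta(1-\delta)} .
\]
Hence $\E[h^\top\Spp h\mid\Phi]\le k/\{n\delta(1-\delta)\}$. Finally, $\mathbf 1^\top\Spp\mathbf 1=1$ gives $\lambda_{\max}(\Spp)\ge1/k$, so $\lambda_{\min}(\Spp)\ge1/(k\kappa^2)$. \hfill$\square$

\end{document}
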